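# Characterization of Local-Context Substitutable Languages by the Spectrum of the (k,l)-Step Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Patey and Coste (2026) proved that their $(k,l)$-step learner identifies every $(k,l)$-local-context substitutable language from positive data, even when $k$ and $l$ are overestimated. The learner also identifies other languages, some of them non-regular, so its success for one pair $(k,l)$ says little about the target.

We study the set of all pairs for which the learner identifies a given language, which we call its spectrum. We show that a language is local-context substitutable if and only if its spectrum contains all sufficiently large pairs, and we classify all possible spectra. We then determine exactly which sets of pairs force a language to be regular, star-free, locally testable or local-context substitutable. Over an alphabet of $\sigma$ letters, two pairs can force local testability, whereas the least number that can force local-context substitutability is $\sigma^{1+o(1)}$.

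**Keywords:** Identification in the limit, substitutable languages, linear grammars, local testability

## 1. Introduction

Since Gold (1967) showed that the regular languages cannot be identified from positive data, learnable classes have often been arranged in hierarchies whose parameters the user must choose. In distributional learning, Yoshinaka (2008) built such a hierarchy on the substitutable languages of Clark and Eyraud (2007), using contexts with $k$ letters on the left and $l$ on the right. Coste et al. (2012) made the substitutability test local and obtained the $(k,l)$-local-context substitutable ($(k,l)$-LCS) languages. Patey and Coste (2026) gave canonical grammars for these languages and a linear-time algorithm, the $(k,l)$-step learner, which reads each example from both ends by blocks of $k$ and $l$ letters.

Their result has no converse for a single pair: LCS languages are regular, yet the $(1,1)$-step learner identifies $\{\mathtt c^n\#\mathtt d^n : n\ge0\}$. On the other hand, they observe that overestimating the parameters of an LCS language does not prevent identification. This suggests fixing the language and varying the learner. *For which pairs $(k,l)$ is a language identified, and what does identification for several pairs reveal about it?*

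The closest earlier result concerns the fixed-rate linear grammars of Amar and Putzolu (1965), whose rules emit letters on the two sides in a constant ratio. Semenov (1974) proved that a language with such grammars for two different ratios is regular, a statement of the same kind as the theorem of Cobham (1969) on numeration bases. For the ratio one, Takada (1988) reduced learning to that of a regular control set, and Sempere and García (2002) studied a locally testable variant close to the case $k=l$. Semenov's theorem applies to the grammars of the step learner. Fixed-rate linearity cannot give more than regularity, however, since every regular language has a grammar of every rate. To our knowledge, what the locality of step grammars adds has not been studied.

In this paper, we answer the question in three steps: (i) we prove that tolerating every large overestimate characterizes the LCS languages (Theorem 10); (ii) we determine all sets that occur as the set of successful pairs (Theorem 13); and (iii) we give necessary and sufficient arithmetic conditions for a set of pairs to force regularity, star-freeness, local testability or the LCS property (Theorem 17), with a nearly tight count of the pairs needed over a fixed alphabet (Theorem 20). Semenov's theorem accounts for the first of these four levels.

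## 2. Definitions and notations

### Formal languages

Alphabets are finite, $\lambda$ is the empty string, and languages are subsets of $\Sigma^+$. The letters $\alpha,\beta,\gamma,\delta$ denote strings of $\Sigma^*$. The quotient $\alpha^{-1}L\beta^{-1}$ is $\{x\in\Sigma^+:\alpha x\beta\in L\}$.

For $x,y\in\Sigma^+$, we write $x\sim y$ if $\alpha x\beta\in L\Leftrightarrow\alpha y\beta\in L$ for all $\alpha,\beta$. The number of classes of this congruence is the *index* of $L$. It is finite if and only if $L$ is regular. An *idempotent* is a string $e\in\Sigma^+$ with $ee\sim e$. We use two classical theorems on a regular language $L$:

- $L$ is star-free if and only if there is an $m$ such that $z^m\sim z^{m+1}$ for all $z\in\Sigma^+$ (Schützenberger, 1965).
- $L$ is locally testable if and only if, for all idempotents $e$ and all $y,z\in\Sigma^*$,
$$eyeye\sim eye\quad\text{and}\quad eyeze\sim ezeye\tag{1}$$
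(Brzozowski and Simon, 1973; McNaughton, 1974).

A language is *local* if it is defined by lists of allowed first letters, last letters and factors of length two.

### Substitutable languages

**Definition 1 (LCS; Coste et al., 2012)** *A language $L$ is $(k,l)$-LCS if, for all $u\in\Sigma^k$, $v\in\Sigma^l$, $x,y\in\Sigma^+$ and all $\alpha,\beta,\alpha',\beta'$,*
$$\alpha uxv\beta\in L\ \text{ and }\ \alpha'uyv\beta'\in L\implies\alpha uyv\beta\in L.$$
*It is LCS if it is $(k,l)$-LCS for some $k,l\ge0$.*

The property is preserved when $k$ or $l$ increases.

### Sets of pairs

A *pair* is a couple $(k,l)$ of positive integers, and its *multiples* are the pairs $(tk,tl)$ with $t\ge1$. A *ray* is the set of multiples of a pair with coprime entries. A *quadrant* is a set $\{(k,l):k,l\ge T\}$. A set of pairs, or of positive integers, is *ultimately periodic* if there are $T,N\ge1$ such that adding $N$ to a coordinate that is at least $T$ never changes membership.

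A set $K$ of pairs *covers $(x,y)$ modulo $(p,q)$* if
$$tk\equiv x\pmod p\quad\text{and}\quad tl\equiv y\pmod q$$
for some $(k,l)\in K$ and some integer $t$, which may always be taken positive. It then covers every integer multiple of $(x,y)$. We say that $K$ *covers $\mathbb Z_p\times\mathbb Z_q$* if it covers every $(x,y)$ modulo $(p,q)$.

## 3. Spectrum of a language

### 3.1. Definition

Fix a pair $(k,l)$. Every string $w\in\Sigma^+$ is uniquely written $u_1\cdots u_nxv_n\cdots v_1$ with $|u_i|=k$, $|v_i|=l$ and $1\le|x|\le k+l$. It contributes the rules
$$Z\to u_1Z_{u_1,v_1}v_1,\qquad Z_{u_i,v_i}\to u_{i+1}Z_{u_{i+1},v_{i+1}}v_{i+1}\quad(1\le i<n),\qquad Z_{u_n,v_n}\to x,$$
or the single rule $Z\to w$ if $n=0$. The *step grammar* $G^{k,l}(X)$ has start symbol $Z$ and the rules contributed by the strings of $X$. It generates at least $X$.

On a sample $S$, the $(k,l)$-step learner outputs $G^{k,l}(S)$. There are finitely many possible rules, so on any presentation of $L$ its output stabilizes to $G^{k,l}(L)$. The learner therefore identifies $L$ exactly for the following pairs.

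**Definition 2 (Spectrum)** *The spectrum $\mathrm{Sp}(L)$ is the set of pairs $(k,l)$ such that $G^{k,l}(L)$ generates $L$.*

Patey and Coste (2026, Definition 4) also define a canonical grammar $\mathcal G^{k,l}(L)$. We need only two facts about it: it contains the rules of $G^{k,l}(L)$, and it generates $L$ when $L$ is $(k,l)$-LCS (their Corollary 8 and Lemma 9).

**Definition 3 (Cut, conflict)** *A $(k,l)$-cut of depth $i\ge0$ is a factorization $\alpha uxv\beta$ with $|\alpha|=ik$, $|\beta|=il$, $|u|=k$, $|v|=l$ and $x\ne\lambda$. Its blocks are $u$ and $v$, and its inside is $x$. A $(k,l)$-conflict of $L$ consists of cuts $\alpha uxv\beta$ and $\alpha'uyv\beta'$ of strings of $L$, possibly of different depths, such that $\alpha uyv\beta\notin L$.*

**Proposition 4** *$(k,l)\in\mathrm{Sp}(L)$ if and only if $L$ has no $(k,l)$-conflict.*

**Proof** $\Longrightarrow$: Given the two cuts, $G^{k,l}(L)$ derives $\alpha uZ_{u,v}v\beta$ from $Z$ and $y$ from $Z_{u,v}$. It thus generates $\alpha uyv\beta$, which must lie in $L$.

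$\Longleftarrow$: We show by induction that every derivable form $\alpha uZ_{u,v}v\beta$ satisfies $\alpha uxv\beta\in L$ for some $x\in\Sigma^+$. This holds after the first rule by construction. The next rule was contributed by a cut $\alpha'uyv\beta'$ of a string of $L$, and $\alpha uyv\beta\in L$ since there is no conflict. If that rule is $Z_{u,v}\to u'Z_{u',v'}v'$, then $y\in u'\Sigma^+v'$ and the induction continues. If it is $Z_{u,v}\to y$, the derived string lies in $L$. ■

**Corollary 5** *Every spectrum is closed under multiples. If $L_1$ and $L_2$ have disjoint alphabets, then $\mathrm{Sp}(L_1\cup L_2)=\mathrm{Sp}(L_1)\cap\mathrm{Sp}(L_2)$.*

**Proof** A $(tk,tl)$-conflict becomes a $(k,l)$-conflict if we keep as blocks only the last $k$ letters of $u$ and the first $l$ letters of $v$. For the second claim, the two strings of a conflict share the non-empty block $u$, so they come from the same $L_j$. ■

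For example, let $L_{a,b}=\{\mathtt c^{an}\#\mathtt d^{bn}:n\ge0\}$ for a pair $(a,b)$. Its $(a,b)$-step grammar generates exactly $L_{a,b}$. The spectrum of this non-regular language thus contains all multiples of $(a,b)$.

### 3.2. A converse to canonicity

We first obtain regularity, and then use idempotents to bring two occurrences of a context into positions where the learner compares them.

For $E\subseteq\mathbb N^2$, let $Q(E)$ be the set of quotients $\alpha^{-1}L\beta^{-1}$ with $(|\alpha|,|\beta|)\in E$. The members of $Q(E+F)$ are the quotients of members of $Q(E)$ by contexts with lengths in $F$. Hence $Q(E+F)$ depends only on $Q(E)$ and $F$, and it is finite when both are.

If $(k,l)\in\mathrm{Sp}(L)$, then $Q(\mathbb N(k,l))$ is finite. Indeed, by Proposition 4, a non-empty quotient $(\alpha u)^{-1}L(v\beta)^{-1}$ arising from a cut depends only on $(u,v)$.

The next lemma is a case of the theorem of Semenov (1974). We include a proof for completeness.

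**Lemma 6** *If $\mathrm{Sp}(L)$ is not contained in a ray, then $L$ is regular.*

**Proof** Take $(k,l),(k',l')\in\mathrm{Sp}(L)$ with $D=kl'-k'l>0$, and let $E=\mathbb N(k,l)$ and $E'=\mathbb N(k',l')$. We have $Q(E)=Q(E_0)$ for a finite set $E_0$, so $Q(E+E')=Q(E'+E_0)$ has a finite cardinality $s$. Let $(p,q)=sl\cdot(k',l')$. For $0\le j\le s$,
$$(p+jD,q)=jl'\cdot(k,l)+(s-j)l\cdot(k',l')\in E+E'.$$

Let $X\in Q(\{(p,q)\})$ and $F_j=\{\gamma^{-1}X:|\gamma|\in\{0,D,\dots,jD\}\}$. The non-empty sets $F_0\subseteq\dots\subseteq F_s$ lie in $Q(E+E')$, so $F_j=F_{j+1}$ for some $j<s$. This set is closed under left quotient by strings of length $D$. Thus $X$ has finitely many left quotients and is regular. Finally, $L$ is the union of a finite set and of finitely many languages $\alpha X\beta$ with such $X$. ■

**Lemma 7** *Let $c,d\in\Sigma^+$. Suppose that $\alpha c^rzd^s\beta$ and $\alpha'c^rz'd^s\beta'$ lie in $L$ for all $r,s\ge1$, and that $\mathrm{Sp}(L)$ covers $(|\alpha'|-|\alpha|,|\beta'|-|\beta|)$ modulo $(|c|,|d|)$. Then $\alpha c^rz'd^s\beta\in L$ for some $r,s\ge1$.*

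**Proof** Let $(k,l)\in\mathrm{Sp}(L)$ and $t\ge1$ witness the covering. Put $i=|\alpha\alpha'\beta\beta'cd|$ and $n=(i+t+2)(k+l)$. Cut $\alpha c^nzd^n\beta$ at depth $i$ and $\alpha'c^nz'd^n\beta'$ at depth $i+t$.

The left blocks lie within $c^n$, where they are preceded by $ik-|\alpha|$ and $(i+t)k-|\alpha'|$ letters respectively. These numbers are at least $|c|$ and are congruent modulo $|c|$. The blocks thus start at the same position in a copy of $c$, and are equal. The same holds on the right with $d$. By Proposition 4, we may substitute the second inside for the first, and the result has the required form. ■

For idempotents $e,f$, define
$$A_{e,f}(\alpha,\beta)=\{z\in\Sigma^*:\alpha ezf\beta\in L\}.$$
Applying Lemma 7 in both directions with $c=e$ and $d=f$ gives the following.

**Corollary 8** *If $A_{e,f}(\alpha,\beta)$ and $A_{e,f}(\alpha',\beta')$ are non-empty and $\mathrm{Sp}(L)$ covers $(|\alpha'|-|\alpha|,|\beta'|-|\beta|)$ modulo $(|e|,|f|)$, then these two sets are equal.*

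**Lemma 9** *Let $L$ have index at most $m$. Suppose that, for any idempotents $e,f$ of length at most $m^2$, the non-empty sets $A_{e,f}(\alpha,\beta)$ all coincide. Then $L$ is $(m+1,m+1)$-LCS.*

**Proof** We insert idempotents in the standard way. A string $u$ of length $m+1$ has two congruent non-empty prefixes $u_1\sim u_1c$ with $1\le|c|\le m$. Some power $e=c^j$ with $j\le m$ is idempotent. So $u=u_1u_2$ with $u_1\sim u_1e$. Likewise, a string $v$ of length $m+1$ factors as $v_1v_2$ with $v_2\sim fv_2$, for an idempotent $f$ of length at most $m^2$.

If $\alpha uxv\beta$ and $\alpha'uyv\beta'$ lie in $L$, then $u_2xv_1\in A_{e,f}(\alpha u_1,v_2\beta)$ and $u_2yv_1\in A_{e,f}(\alpha'u_1,v_2\beta')$. These sets coincide, so $\alpha uyv\beta\in L$. ■

**Theorem 10** *For any language $L$, the following are equivalent:*

1. *$L$ is LCS;*
2. *$\mathcal G^{k,l}(L)$ generates $L$ for all pairs in some quadrant;*
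3. *$\mathrm{Sp}(L)$ contains a quadrant;*
4. *$\mathrm{Sp}(L)$ covers $\mathbb Z_N\times\mathbb Z_N$ for every $N\ge1$.*

**Proof** The implications $1\Rightarrow2\Rightarrow3$ follow from the two facts on $\mathcal G^{k,l}(L)$ recalled above. A quadrant meets every residue class, which gives $3\Rightarrow4$.

Assume 4. A ray covers at most two elements of $\mathbb Z_2\times\mathbb Z_2$, so $L$ is regular by Lemma 6. Taking $N=|e||f|$, Corollary 8 gives the hypothesis of Lemma 9, so $L$ is LCS. ■

### 3.3. Classification

We now show that every spectrum is periodic, and that the constraints found so far are the only ones.

**Lemma 11** *If $L$ is regular, $\mathrm{Sp}(L)$ is ultimately periodic. Otherwise, $\mathrm{Sp}(L)=\{(ta,tb):t\in R\}$ for some coprime $a,b$ and some ultimately periodic set $R$.*

**Proof** Let $L$ be regular, and let $H_n$ be the set of classes of strings of length $n$. Since $H_{n+1}=H_nH_1$, the sequence $(H_n)$ is ultimately periodic. Since $H_{ik}=(H_k)^i$ and $H_{il}=(H_l)^i$, the existence of a $(k,l)$-conflict depends only on $(H_k,H_l)$. This proves the first claim.

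Now let $L$ be non-regular. If its spectrum is empty, take $R=\emptyset$. Otherwise, by Lemma 6, the spectrum lies on the ray of some $(a,b)$. The set $Q=Q(\mathbb N(a,b))$ is finite, because $\mathbb N(a,b)$ is a finite union of translates of $\mathbb N(k,l)$ for any $(k,l)\in\mathrm{Sp}(L)$.

Let $\Phi_t$ be the set of maps $X\mapsto u^{-1}Xv^{-1}$ on $Q$ with $(|u|,|v|)=(ta,tb)$. Since $\Phi_{t+1}=\Phi_t\circ\Phi_1$, the sequence $(\Phi_t)$ is ultimately periodic. A $(ta,tb)$-conflict exists exactly when there are $\varphi\in\Phi_t$ and $X,X'$, each obtained from $L$ by zero or more maps of $\Phi_t$, such that $\varphi(X)\ne\emptyset$ and $\varphi(X')\not\subseteq\varphi(X)$. This condition depends only on $\Phi_t$. ■

A *box* is a set $I\times J$, where $I$ is $\{p\}$ or $p+N\mathbb N$, and $J$ is $\{q\}$ or $q+N\mathbb N$, with $p,q,N\ge1$.

**Lemma 12** *For every box, there is a regular language whose spectrum is the set of pairs having no multiple in the box. If $p,q\le N$, it uses fewer than $8N$ letters.*

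**Proof** Let $\theta(i)=i$ for $1\le i\le p$. If $I$ is infinite, extend this by $\theta(i)=p+((i-p)\bmod N)$ for $i>p$. Define $\theta'$ from $J$ in the same way. For $m\in I$ and $n\in J$, put
$$U_m=\mathtt a_{\theta(1)}\cdots\mathtt a_{\theta(m)},\qquad V_n=\mathtt b_{\theta'(n)}\cdots\mathtt b_{\theta'(1)}.$$
Let $C_m$ and $D_n$ be copies of $U_m$ and $V_n$ on new letters $\mathtt c_j$ and $\mathtt d_j$. Our language is $L=L_0\cup L_1$, where
$$L_0=\{U_m\mathtt 0V_n\},\qquad L_1=\{C_{m'}U_m\mathtt 1V_nD_{n'}\},$$
with $m,m'$ ranging over $I$ and $n,n'$ over $J$. If $p,q\le N$, it uses at most $4(2N-1)+2$ letters. Both $L_0$ and $L_1$ are local: $\theta(i)$ determines $\theta(i+1)$, we have $\theta(m)=p$ exactly when $m\in I$, and the same holds for $\theta'$.

If $(k,l)\in I\times J$, cut $U_k\mathtt 0V_l$ at depth $0$ and $C_kU_k\mathtt 1V_lD_l$ at depth $1$. This is a conflict, since $U_k\mathtt 1V_l\notin L$. By Corollary 5, no pair with a multiple in the box lies in $\mathrm{Sp}(L)$.

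Conversely, consider a $(k,l)$-conflict with blocks $u,v$. A local language has no conflict, so one string lies in $L_0$ and the other in $L_1$. Each block therefore consists only of $\mathtt a$-letters or only of $\mathtt b$-letters. If the two blocks were of the same kind, so would be both insides, and the substitution would create only factors of length two allowed in both languages. Hence $u$ lies in the $U$-parts and $v$ in the $V$-parts.

Let $i$ be the depth of the cut in $L_0$, and let $i+t$, with $t\in\mathbb Z$, be that of the cut of $C_{m'}U_m\mathtt 1V_nD_{n'}$. Reading the first letter of $u$ in both strings gives
$$\theta(ik+1)=\theta\big((i+t)k-m'+1\big).$$
So either $tk=m'$, or $I$ is infinite, $ik+1\ge p$ and $tk\equiv p\pmod N$. Likewise, either $tl=n'$, or $J$ is infinite, $il+1\ge q$ and $tl\equiv q\pmod N$. We distinguish two cases.

1) $I$ and $J$ are infinite. Then $(t+jN)\cdot(k,l)\in I\times J$ for large $j$.

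2) One of them is a singleton, say $I=\{p\}$ by symmetry. Then $tk=p$. Since $u$ lies within $U_p$, we have $(i+1)k\le p$, so $t\ge i+1$ and $tl\ge il+1$. Both alternatives for $tl$ now give $tl\in J$.

In each case $(k,l)$ has a multiple in the box. ■

**Theorem 13** *A set $P$ of pairs is the spectrum of a regular language if and only if it is ultimately periodic and closed under multiples. It is the spectrum of a non-regular language if and only if $P=\{(ta,tb):t\in R\}$, where $a,b$ are coprime and $R$ is ultimately periodic and closed under multiples.*

**Proof** The conditions are necessary by Corollary 5 and Lemma 11.

If $P$ is ultimately periodic, its complement is a finite union of boxes. Take the union of the corresponding languages of Lemma 12, on disjoint alphabets. By Corollary 5, its spectrum is the set of pairs all of whose multiples lie in $P$. This set is $P$ when $P$ is closed under multiples.

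For the second claim, the first one provides a regular language with spectrum $\{(k,l):k\in aR\}$. By Lemma 6, the spectrum of $L_{a,b}$ is exactly the ray of $(a,b)$. The union of these two languages on disjoint alphabets is non-regular and has spectrum $P$. ■

In particular, a spectrum meets no ray, one ray, or every ray. Indeed, if the spectrum of a regular language has threshold $T$ and period $N$ and contains $(k,l)$, it contains $(TNk,TNl)$. It then contains every pair whose entries are both divisible by $TN$.

## 4. Properties forced by a set of pairs

### 4.1. Arbitrary alphabets

A non-empty set $K$ of pairs *forces* a property if every language $L$ with $K\subseteq\mathrm{Sp}(L)$ has that property. We examine two properties lying between regularity and the LCS property.

**Lemma 14** *If $L$ is regular and the numbers $k+l$, for $(k,l)\in\mathrm{Sp}(L)$, have greatest common divisor $1$, then $L$ is star-free.*

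**Proof** Fix $z\in\Sigma^+$ and $\alpha,\beta$, and put $w_n=\alpha z^n\beta$. Let $(k,l)\in\mathrm{Sp}(L)$. For large $n$, the cuts of $w_n$ at depths $|\alpha\beta|$ and $|\alpha\beta|+|z|$ have equal blocks, lying within $z^n$. Substituting either inside for the other gives $w_{n+k+l}$ and $w_{n-k-l}$.

By Proposition 4, the truth value of "$w_n\in L$" eventually has period $k+l$. Eventual periods are closed under greatest common divisors, so this truth value is eventually constant. If $m$ is the index of $L$, the classes of $z^m,z^{m+1},\dots$ form a purely periodic sequence. The truth value is therefore constant from $n=m$ on, and $z^m\sim z^{m+1}$. ■

**Lemma 15** *Let $e$ be an idempotent. If $\mathrm{Sp}(L)$ covers $(1,0)$ or $(0,1)$ modulo $(|e|,|e|)$, then (1) holds for $e$ and all $y,z$.*

**Proof** Reversing all strings exchanges the two cases, so assume that $(1,0)$ is covered. Fix $\alpha,\beta$, and put
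$$A=A_{e,e}(\alpha,\beta),\qquad A_y=A_{e,e}(\alpha ey,\beta)=\{z:yez\in A\}.$$
By Corollary 8, $A_y=A$ whenever both sets are non-empty. Since $e$ is idempotent, $y\in A$ if and only if $\lambda\in A_y$.

If $y\in A$, it follows that $A_y=A$. Hence $\lambda\in A$, and $yez\in A$ for every $z\in A$. In particular, $A$ contains $\lambda$ whenever it is non-empty.

Conversely, if $yez\in A$, then $A$ and $A_y$ are non-empty, hence equal. So $z\in A$, and $\lambda\in A_y$ gives $y\in A$.

We have shown that $\alpha eyeze\beta\in L$ if and only if both $\alpha eye\beta$ and $\alpha eze\beta$ lie in $L$. This implies (1). ■

**Lemma 16** *Let $e=\mathtt a_1\cdots\mathtt a_N$ consist of distinct letters. The language $e^*\#e^*$ is not locally testable. Its spectrum is the set of pairs that cover neither $(1,0)$ nor $(0,1)$ modulo $(N,N)$.*

**Proof** The string $e$ is idempotent and $e\#e\#e\not\sim e\#e$. So the language is not locally testable, and by Lemma 15 its spectrum covers neither vector.

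Now consider a $(k,l)$-conflict. The substituted string lies in the local language $\{e,\#\}^+$, so its number of symbols $\#$ must differ from one. Hence exactly one of the two insides contains $\#$. Let $i$ be the depth of that cut, and $i'$ the depth of the other. The common blocks contain no $\#$, so in the other cut $\#$ lies to the left of $u$ or to the right of $v$.

The first letter of $u$ determines, modulo $N$, the number of $\mathtt a$-letters before it. The last letter of $v$ determines the number after it. Comparing the two cuts gives $(i'-i)\cdot(k,l)\equiv(1,0)$ or $(0,1)$ modulo $N$. ■

For example, the learner identifies $(\mathtt{abc})^*\#(\mathtt{abc})^*$ exactly when $3$ divides both of $k$ and $l$, or neither.

**Theorem 17** *A non-empty set $K$ of pairs forces*

1. *regularity if and only if it is not contained in a ray;*
2. *star-freeness if and only if it is not contained in a ray and $\gcd\{k+l:(k,l)\in K\}=1$;*
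3. *local testability if and only if, for every $N$, it covers $(1,0)$ or $(0,1)$ modulo $(N,N)$;*
4. *the LCS property if and only if, for every $N$, it covers $\mathbb Z_N\times\mathbb Z_N$.*

**Proof** 1) Sufficiency is Lemma 6, and the languages $L_{a,b}$ give necessity.

2) Sufficiency follows from Lemmas 6 and 14. The first condition is necessary by 1). If some $g\ge2$ divides every $k+l$, consider $(\mathtt a^g)^+$, which is not star-free. For each pair in $K$, all insides of its cuts have length divisible by $g$, so it has no conflict.

3) The ray of $(a,b)$ covers neither vector modulo a prime larger than $a$ and $b$. So the condition implies regularity by Lemma 6, and then local testability by Lemma 15. Necessity follows from Lemma 16.

4) Sufficiency is Theorem 10. Suppose that $K$ does not cover $(p,q)$ modulo $(N,N)$, where $1\le p,q\le N$. Apply Lemma 12 to the box $(p+N\mathbb N)\times(q+N\mathbb N)$. The resulting spectrum contains $K$ but no quadrant, so the language is not LCS. ■

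The four conditions are distinct:

- $\{(1,1),(1,3)\}$ forces regularity but not star-freeness.
- $\{(1,1),(1,2)\}$ forces star-freeness. No finite set forces local testability, as a prime $N$ larger than all its entries shows.
- The set of all pairs $(1,l)$ and $(k,1)$ forces local testability. It does not force the LCS property, since it misses $(2,3)$ modulo $(6,6)$.

### 4.2. Fixed alphabet

The counterexamples above use more letters as $N$ grows. We now fix an alphabet $\Sigma$ of size $\sigma$ and count the pairs needed.

There are finitely many $(1,1)$-step grammars over $\Sigma$. Let $m\ge2$ bound the indices of the regular languages they generate, and let
$$M=(m^2)!,\qquad K_0=\{(1,1),(1,M)\}.$$
By Lemma 6, every $L\subseteq\Sigma^+$ with $K_0\subseteq\mathrm{Sp}(L)$ is regular, and thus has index at most $m$. The pair $(1,M)$ will let us replace long idempotents by cycles of length at most $\sigma$.

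**Lemma 18** *Let $L\subseteq\Sigma^+$. If $\mathrm{Sp}(L)$ contains $K_0$ and covers $\mathbb Z_p\times\mathbb Z_q$ for all $p,q\le\sigma$, then $L$ is LCS.*

**Proof** Let $e,f$ be idempotents of length at most $m^2$. We first show that every set $A=A_{e,f}(\alpha,\beta)$ satisfies, for each letter $a$,
$$\gamma ay\in A\ \text{ and }\ \gamma'ay'\in A\implies\gamma ay'\in A.\tag{2}$$
Put $j=|f\beta|$ and take $n$ large. The strings $\alpha e^j\gamma ayf^n\beta$ and $\alpha e^j\gamma'ay'f^n\beta$ lie in $L$. Take their $(1,M)$-cuts whose left block is the displayed $a$. Both depths are at least $j$, so the right blocks lie within $f^n$, where each is followed by at least $|f|$ letters. Since $|f|$ divides $M$, these two numbers of letters are congruent to $-|\beta|$ modulo $|f|$. The right blocks are therefore equal, and Proposition 4 gives $\alpha e^j\gamma ay'f^s\beta\in L$ for some $s\ge1$. This proves (2).

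Two of the first $\sigma+1$ letters of $e^{\sigma+1}$ coincide. So $e^{\sigma+1}=e_1ce_2$, where $1\le|c|\le\sigma$ and the strings $c$ and $e_2$ begin with the same letter. Write $f^{\sigma+1}=f_1df_2$ in the same way. Applying (2) to two occurrences of a letter in one string, we can insert or delete repetitions of $c$, and likewise of $d$. Thus, for all $\alpha,\beta,z$ and each choice of $r,s\ge1$,
$$z\in A\iff e^{\sigma+1}zf^{\sigma+1}\in A\iff e_1c^re_2\,z\,f_1d^sf_2\in A.\tag{3}$$

Now let $z\in A_{e,f}(\alpha,\beta)$ and $z'\in A_{e,f}(\alpha',\beta')$. By (3), for all $r,s\ge1$, the language $L$ contains
$$(\alpha ee_1)\,c^r\,(e_2zf_1)\,d^s\,(f_2f\beta)\quad\text{and}\quad(\alpha'ee_1)\,c^r\,(e_2z'f_1)\,d^s\,(f_2f\beta').$$
Since $|c|,|d|\le\sigma$, Lemma 7 applies. Together with (3), it gives $z'\in A_{e,f}(\alpha,\beta)$. The non-empty sets $A_{e,f}(\alpha,\beta)$ therefore coincide, and Lemma 9 concludes. ■

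**Lemma 19** *There is a set of at most $\sigma^{1+o(1)}$ pairs that covers $\mathbb Z_p\times\mathbb Z_q$ for all $p,q\le\sigma$.*

**Proof** Let $\sigma\ge2$. We draw a random pair $(k,l)$ by the Chinese remainder theorem. For each prime $\pi\le\sigma$, we make three independent choices:

- an integer $s\ge0$, with probability $1/((s+1)(s+2))$;
- a uniformly random unit $\xi$ modulo $\pi^\sigma$;
- a fair coin, deciding whether $(k,l)\equiv(1,\pi^s\xi)$ or $(k,l)\equiv(\pi^s\xi,1)$ modulo $\pi^\sigma$.

The choices for different primes are independent.

Fix $p,q\le\sigma$ and $(x,y)$ with $1\le x\le p$ and $1\le y\le q$. For a prime $\pi$ dividing $pq$, let $a$ and $b$ be its exponents in $p$ and $q$. The pair $(k,l)$ covers $(x,y)$ if and only if, for each such prime, some integer $t$ satisfies
$$tk\equiv x\pmod{\pi^a},\qquad tl\equiv y\pmod{\pi^b}.\tag{4}$$

By symmetry, assume that $x=\pi^jx_0$ and $y=\pi^{j+r}y_0$, with $r\ge0$ and $x_0,y_0$ prime to $\pi$. Consider the event
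$$(k,l)\equiv(1,\pi^s\xi),\qquad s=\min(r,b),\qquad \xi x_0\equiv y_0\pmod{\pi^{\min(a,b)}}.$$
On this event $\pi^{j+s}y_0\equiv y\pmod{\pi^b}$. So (4) is solved by $t=x$ if $a\ge b$, and by $t=\pi^jy_0\xi^{-1}$ if $a<b$. With $h=\max(a,b)\ge1$, the event has probability at least
$$\frac{\pi^{-\min(a,b)}}{2(h+1)(h+2)}\ \ge\ \frac{\pi^{-\min(a,b)}}{(h+1)^4}.$$

Let $\tau(n)$ be the number of divisors of $n$, and let $\Delta=\max_{n\le\sigma^2}\tau(n)$. Multiplying over the primes, $(k,l)$ covers $(x,y)$ with probability at least
$$\frac1{\gcd(p,q)\,\tau(\mathrm{lcm}(p,q))^4}\ \ge\ \frac1{\sigma\Delta^4}.$$
There are at most $\sigma^4$ choices of $(p,q,x,y)$. Hence $\lceil5\sigma\Delta^4\ln\sigma\rceil$ independent draws miss one of them with probability at most $\sigma^4\sigma^{-5}<1$. Finally, $\Delta=\sigma^{o(1)}$, since $\tau(n)=O(n^\varepsilon)$ for every $\varepsilon>0$ (Hardy and Wright, 1979, Theorem 315). ■

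**Theorem 20** *Among the languages over an alphabet of $\sigma$ letters, the two pairs of $K_0$ force local testability. The least cardinality $\kappa(\sigma)$ of a set of pairs that forces the LCS property among these languages satisfies*
$$\sigma/16\le\kappa(\sigma)\le\sigma^{1+o(1)}.$$

**Proof** Let $K_0\subseteq\mathrm{Sp}(L)$. A shortest string in a congruence class has pairwise non-congruent non-empty prefixes, so its length is at most $m$. It therefore suffices to check (1) for idempotents $e$ with $|e|\le m$. For these, $(1,M)\equiv(1,0)$ modulo $|e|$, and Lemma 15 applies. So $L$ is locally testable.

The upper bound on $\kappa(\sigma)$ follows from Lemmas 18 and 19.

For the lower bound, we may assume $\sigma\ge16$. By Bertrand's postulate, there is a prime $N$ with $\sigma/16<N\le\sigma/8$. One pair covers at most $N$ elements of $\mathbb Z_N\times\mathbb Z_N$, so a set $K$ of fewer than $N$ pairs misses some $(p,q)$ with $1\le p,q\le N$. As in the proof of Theorem 17, Lemma 12 gives a language that is not LCS and whose spectrum contains $K$. It uses fewer than $8N\le\sigma$ letters. ■

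## 5. Conclusion and perspectives

We determined every way in which the success of the step learner can depend on its positive parameters. Local-context substitutability, known as a sufficient condition for learning, is exactly the condition under which all large parameters succeed. The results also address the relation with local testability, which Patey and Coste (2026) proposed to investigate. Covering one coordinate axis for every modulus forces local testability, while forcing substitutability requires covering every residue.

Two quantitative questions remain. The first is the exact order of $\kappa(\sigma)$, together with the size of the entries of an optimal set, which we did not try to minimize. The second concerns the alphabet. Only finitely many languages over $\sigma$ letters have $(1,1)$ in their spectrum, so no fixed alphabet realizes all the spectra of Theorem 13. It would be useful to know how many letters a given spectrum requires, particularly for the small alphabets of biological sequences.
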